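\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}

\newcommand{\cd}{{\cal D}}
\newcommand{\ch}{{\cal H}}
\newcommand{\cn}{{\cal N}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\sphere}{{\mathbb S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bphi}{\bar\Phi}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Networks of Bounded Size Suffer from\\ Efficiently Findable $\ell^2$ Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of any architecture, trained by any algorithm, on data that consists of $n$ randomly placed components in $\reals^d$. We show that if the network is described by $B$ bits, then most examples $x$ of at least one predicted class have an adversarial perturbation of norm $O\big(\|x\|\sqrt{(B+n)/(nd)}\big)$ that is found in polynomial time, by gradient steps on a Gaussian smoothing of the classifier. This makes the law of robustness algorithmic. The main step is a polynomial time form of the Gaussian isoperimetric inequality that attains the exact isoperimetric profile, including its exponentially small tail. For depth two we prove a variant that allows any activation and arbitrary real weights.
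\end{abstract}

\section{Introduction}
The discovery of adversarial examples by Szegedy et al.~\cite{szegedy} was followed by a long exchange of attacks and defences (e.g.~\cite{goodfellow,madry,athalye}), and it left theory with two questions. Why do networks have adversarial examples, even on tasks that admit a robust classifier? And why does a gradient based search find them? Daniely and Schacham~\cite{ds} answered both for a family of networks with random weights. For trained networks of general architecture, the {\em law of robustness}~\cite{bln,bs} offers an answer to the first: a network that fits $n$ random examples in $\reals^d$ cannot be robust unless it has about $nd$ parameters. Its proof is a counting argument, which gives no way to find a perturbation.

In this paper we answer the second question in the same generality. We give one polynomial time attack, which takes gradient steps on a smoothed version of the classifier while the smoothing is gradually removed. On data made of $n$ random components (training points, clusters, or randomly oriented manifolds) it succeeds against {\em every} $B$-bit model, with perturbations of norm $O\big(\|x\|\sqrt{(B+n)/(nd)}\big)$. Nothing is assumed about the depth, the activation or the training, which may be adversarial training on unlimited data. For $B\le n$ this is the distance $\|x\|/\sqrt d$ known for random networks. For $n\ln n\ll B\le nd$ it cannot be improved by more than a constant factor, even by a computationally unbounded attacker. In particular, neither gradient masking nor cryptography lets a small model escape the law of robustness.

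The attack comes from a statement about Gaussian measure. If a set has measure $\Phi(a)$, where $\Phi$ is the Gaussian distribution function, then the isoperimetric inequality~\cite{borell,st} says that the points within distance $r$ of it have measure at least $\Phi(a+r)$. We show that for a Gaussian point, with probability at least $\Phi(a+r)$, a member of the set within distance $r+\epsilon$ can be {\em found}, in time that is polynomial in $r$.

To our knowledge, this is the first efficient attack with a guarantee for arbitrary trained networks on the data that they were trained to fit.

\subsection{Related Work}
The result of Daniely and Schacham~\cite{ds} was extended to more general widths and activations~\cite{bcgt,bbc,mw} and to convolutional networks~\cite{daniely25,dm}, always with random weights. Bartlett et al.~\cite{bbc} ask what happens after training. The available answers concern particular training regimes, mostly at depth two: lazy training~\cite{wang}, limits of gradient flow on nearly orthogonal points or clusters~\cite{vys,frei}, and data in a subspace~\cite{myv}. These results cover some networks that are too large for ours to apply. Ours needs no information about the training.

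Bubeck, Li and Nagaraj~\cite{bln} conjectured that a depth two network with $k$ neurons and any Lipschitz activation that fits $n$ random labels on the sphere has Lipschitz constant $\Omega(\sqrt{n/k})$. Bubeck and Sellke~\cite{bs} proved a law of this kind, up to a logarithm, for general architectures with polynomially bounded weights. The {\em existence} of the perturbations in theorem \ref{thm:bits} follows from their method, which combines concentration of measure with a union bound over models. Shmalo~\cite{shmalo} removed the bound on the weights for depth two and piecewise linear activations. These papers do not give an attack, and existence does not imply one in general, as some classifiers have adversarial examples that are computationally hard to find~\cite{garg,gkvz}.

Concentration of measure also forces adversarial examples at typical points of a concentrated distribution~\cite{fawzi,shafahi}. The papers closest to ours make that argument algorithmic~\cite{mm,emm,beigi}. Given a set of measure $\alpha$ in a product space, Etesami et al.~\cite{emm} move all but a $\delta$ fraction of the points into it, in time polynomial in $d$, $1/\alpha$ and $1/\delta$. Beigi et al.~\cite{beigi} treat the Gaussian measure with the Euclidean distance, and obtain expected squared distance $O(\ln(1/\alpha))$. These are guarantees for typical points. However, a model is chosen after the data is seen, and it can place the data in an exponentially small exceptional set. We therefore need $\delta\approx e^{-B/n}$, and a running time that is polynomial in $\ln(1/\delta)$. The next example shows this, and it also shows that our bound on the distance is tight.

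\begin{example}\label{ex}
Let $x_1,\ldots,x_n$ be independent standard Gaussians in $\reals^d$ with labels $y_i\in\{\pm1\}$, and let $C\ln n\le b\le d$ for a large constant $C$. Let $w_i$ be the unit vector whose first $b$ coordinates are $\pm1/\sqrt b$, with the signs of $x_i$, and whose other coordinates vanish. Predict $+1$ if and only if
\[
\sum_{i:\,y_i=1}\max\big(0,\inner{w_i,x}-0.4\sqrt b\big)>0 .
\]
This ReLU network is described by $B=\Theta(nb)$ bits. W.p.\ $1-n^2e^{-\Omega(b)}$ we have $\inner{w_i,x_i}\ge0.71\sqrt b$ and $\inner{w_i,x_j}\le0.09\sqrt b$ for all $i\ne j$. In this case every $x_i$ is classified correctly under all perturbations of norm $0.3\sqrt b=\Omega(\sqrt{B/n})$. Note also that all positive examples lie in a region of Gaussian measure $e^{-\Omega(B/n)}$.
\end{example}

Several of our tools have a history. Gradients of noise-averaged classifiers are used in practical attacks~\cite{athalye,salman}. Steering a Brownian motion along the gradient of a heat-smoothed function is familiar from the F\"ollmer drift (see~\cite{lehec}). Composing such a function with $\Phi^{-1}$ is central to the semigroup and stochastic proofs of Gaussian isoperimetry~\cite{bl,bm,eldan} and to van Handel's game for the Ehrhard inequality~\cite{vh}. What we add is a control with a hard budget on its length that remains optimal when the smoothed function is known only up to an inverse polynomial error.

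\section{Preliminaries}

\paragraph{Random Tasks} We denote by $\gamma$ the standard Gaussian measure on $\reals^d$, so that typically $\|x\|\approx\sqrt d$. A {\em random task with $n$ components} is a distribution $\cd=\frac1n\sum_{i=1}^n\cd_i$, where $\cd_1,\ldots,\cd_n$ are independent random distributions on $\reals^d$ and $\E\,\cd_i(A)=\gamma(A)$ for every Borel set $A$. For instance, $\cd_i$ may be
\begin{enumerate}
\item a single Gaussian point, so that $\cd$ is a training set;
\item a cluster $\cn(c_i,s^2I)$ with $c_i\sim\cn(0,(1-s^2)I)$, so that $\cd$ is a test distribution;
\item an arbitrary distribution on the unit sphere $\sphere^{d-1}$, rotated uniformly at random, with each example scaled by the norm of an independent standard Gaussian vector.
\end{enumerate}
In the first case, and in the second with a small constant $s$, the components are $\Omega(\sqrt d)$ apart as long as $n\le e^{o(d)}$. So however the components are labeled, the nearest center rule withstands perturbations of norm $\Omega(\|x\|)$ on almost all examples. A {\em spherical} random task is defined in the same way, with the uniform measure on $\sphere^{d-1}$ in place of $\gamma$.

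\paragraph{Models} A {\em $B$-bit model class} is a set $\ch$ of at most $2^B$ Borel functions $h:\reals^d\to\{\pm1\}$, fixed before the task is drawn. An architecture with $p$ trainable weights in $32$-bit precision gives $B=32p$, and frozen weights are not counted. We say that $x$ is {\em $\alpha$-exposed} w.r.t.\ $h$ if $\gamma(\{z:h(z)\ne h(x)\})\ge\alpha$. Some such condition is needed, since $h$ might be constant. One of the two labels always has measure at least $\frac12$, and so every example that receives the other label is $\frac12$-exposed. If both labels have measure at least $\alpha$ then every example is $\alpha$-exposed.

\paragraph{Convention} We write $\varphi$ and $\Phi$ for the density and the distribution function of $\cn(0,1)$, and $\bphi=1-\Phi$. Running times count real arithmetic operations, evaluations of elementary functions and of $\Phi^{\pm1}$, Gaussian samples, and queries to the model. The letters $c,C$ denote positive universal constants, which may change from line to line.

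\section{Results}

\subsection{Result for Arbitrary Networks}
Our first result holds for all the models in a class simultaneously, and hence for the output of any training algorithm. The attack, which we call {\em annealed gradient ascent}, is described in section \ref{sec:sets}. It only queries the predicted labels, and it runs in time polynomial in $d$, $r$ and $1/\alpha$. We say that it {\em succeeds} on $x$ if it returns $x'$ with $h(x')\ne h(x)$ and $\|x'-x\|\le r+1$.

\begin{theorem}\label{thm:bits}
Let $\ch$ be a $B$-bit model class and let $\cd$ be a random task with $n$ components. Fix $\alpha\in(0,\frac12]$ and $\beta\in(0,1)$, and put
\[
r=2\sqrt{\frac{1+B/n}{\beta}}+\sqrt{2\ln(1/\alpha)} .
\]
Then, w.p.\ at least $1-e^{-(B+n)/2}$ over $\cd$, every $h\in\ch$ satisfies
\[
\Pr\big(x\text{ is $\alpha$-exposed and annealed gradient ascent does not succeed on }x\big)\le\beta ,
\]
where the probability is over $x\sim\cd$ and the coins of the attack.
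\end{theorem}

For constant $\alpha$ and $\beta$ the perturbation is $o(\|x\|)$ as soon as $B=o(nd)$ and $d\to\infty$. By example \ref{ex}, no such statement holds when $B$ is of order $nd$. The same proof gives a guarantee for any distribution of bounded divergence from $\gamma$. The attack does not have to know this distribution.

\begin{corollary}\label{cor:kl}
Let $h$ be any classifier and let $\cd$ be any distribution with $\mathrm{KL}(\cd\|\gamma)\le I$. Then the inequality of theorem \ref{thm:bits} holds with $r=\sqrt{2(I+1)/\beta}+\sqrt{2\ln(1/\alpha)}$.
\end{corollary}

\subsection{Result for Arbitrary Real Weights and Activations}
At depth two we can count neurons instead of bits. A {\em ridge network of width $k$} is a function
\[
f(x)=\sum_{l=1}^k\sigma_l(\inner{w_l,x}),\qquad x\in\sphere^{d-1},
\]
where the $w_l$ are unit vectors and the $\sigma_l:[-1,1]\to\reals$ are arbitrary bounded Borel functions. This includes every depth two network with $k$ hidden neurons, any locally bounded activation, and any real weights and biases. We normalize only the output $f$. The individual neurons may be arbitrarily large and cancel each other.

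\begin{theorem}\label{thm:ridge}
Let $d\ge2$, $k,n\ge1$, $\beta,\eta\in(0,1)$ and $\Lambda=\ln\frac{2dn}{\beta\eta}$. There is a randomized attack, which queries values of $f$ and runs in time polynomial in $d$, $1/\eta$ and $1/\beta$, with the following property. Let $\cd$ be a spherical random task with $n$ components. W.p.\ at least $1-e^{-n}$ over $\cd$, for every ridge network $f:\sphere^{d-1}\to[-1,1]$ of width $k$ whose mean over the sphere is non-negative, w.p.\ at least $1-\beta$ over $x\sim\cd$ and the coins the attack returns $x'\in\sphere^{d-1}$ with
\[
f(x')\ge-\eta\qquad\text{and}\qquad\|x'-x\|\le C\,\frac{\Lambda^{5/2}}{\sqrt\beta}\sqrt{\frac kn+\frac1d}\, .
\]
\end{theorem}

One of $f$ and $-f$ has non-negative mean, so the attack erases the margin of one of the two classes. This is weaker than changing the sign. The sign does change if the mean is at least $3\eta$, as is seen by attacking $(f-3\eta)/2$. The theorem also implies the conjecture of~\cite{bln}, up to logarithmic factors, for every activation and with no bound on the weights, in the range $k\ge n/d$.

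\begin{corollary}\label{cor:bln}
Let $d\ge2$ and let $x_1,\ldots,x_n$ be independent and uniform in $\sphere^{d-1}$. W.p.\ at least $1-e^{-n}$ the following holds for all labels $y_i\in\{\pm1\}$ in which each sign appears at least $n/3$ times. Every ridge network of width $k$ with $|f(x_i)-y_i|\le\frac12$ for all $i$ has Lipschitz constant at least $c\min\big(\sqrt{n/k},\sqrt d\big)/\ln^{5/2}(2dn)$ on the sphere.
\end{corollary}

\subsection{Result for Arbitrary Sets}\label{sec:sets}
Both theorems rest on a general result, which we consider the main contribution of the paper. An {\em oracle} is given by a Borel function $p:\reals^d\to[0,1]$. When it is called at $z$ it accepts w.p.\ $p(z)$, independently of everything else. Its {\em measure} is $\int p\,d\gamma$. The main case is the membership oracle $p=1_A$ of a set $A$. For $t\in[0,1)$ and $\xi\sim\gamma$ we define the smoothed oracle
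\begin{equation}\label{eq:M}
M(t,z)=\E\,p\big(z+\sqrt{1-t}\,\xi\big),\qquad\text{so that}\qquad\nabla M(t,z)=\frac{\E\big[\xi\,p(z+\sqrt{1-t}\,\xi)\big]}{\sqrt{1-t}} .
\end{equation}

Annealed gradient ascent receives a point $x$ and numbers $r,\alpha,\epsilon$. It uses a final noise level $\tau$, a step size $\kappa$ that divides $1-\tau$, a sample size $K$ and an increasing function $g:[0,1]\to\reals$. All four are fixed in section \ref{sec:proof_iso}.
\begin{enumerate}
\item Draw a Brownian bridge $(X_t)_{t\in[0,1]}$ from $X_0=0$ to $X_1=x$. Set the perturbation $\delta_0=0$ and the budget $\rho_0=r+\epsilon/2$.
\item For $t=0,\kappa,\ldots,1-\tau-\kappa$, estimate the two expectations in \eqref{eq:M} at $Z_t=X_t+\delta_t$ by averaging over $K$ fresh samples of $\xi$, with one oracle call for each. Call the estimates $\hat M$ and $\hat G$, and project $\hat G$ on the ball of radius $\tau^{-1/2}$. Set
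\[
v_t=\frac{\rho_t\,g'(\hat M)}{\sqrt{1-t}}\,\hat G,\qquad\delta_{t+\kappa}=\delta_t+\kappa v_t,\qquad\rho_{t+\kappa}=\rho_t-\kappa\|v_t\| .
\]
\item Call the oracle at $K$ fresh points of the form $Z_{1-\tau}+\sqrt\tau\,\xi$. Return an accepted point within distance $r+\epsilon$ of $x$. If there is none, fail.
\end{enumerate}
Thus the perturbation follows the gradient of the smoothed oracle, at a rate that is proportional to the remaining budget. To attack a classifier $h$ at $x$ we take $p=1_{\{h\ne h(x)\}}$ and $\epsilon=1$. Plain gradient descent on the network's output cannot replace this procedure, since a network may be constant near the data, as it is at the negative points of example \ref{ex}.

\begin{theorem}\label{thm:iso}
Let $\alpha\in(0,1)$, $r\ge0$ and $\epsilon\in(0,1]$. One can choose $\tau,\kappa,K,g$ such that annealed gradient ascent runs in time polynomial in $d$, $r$, $\frac1\epsilon$ and $\frac1{\alpha(1-\alpha)}$, and such that for every oracle of measure at least $\alpha$ it fails w.p.\ at most
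\[
\bphi\big(\Phi^{-1}(\alpha)+r\big)
\]
over $x\sim\gamma$ and its coins.
\end{theorem}

For a half-space of measure $\alpha$, the points at distance more than $r$ have measure exactly $\bphi(\Phi^{-1}(\alpha)+r)$. So, up to the slack $\epsilon$, no set is harder for a polynomial time attacker than a half-space is for an unbounded one. The proof does not use the isoperimetric inequality, and it recovers it as $\epsilon\to0$.

\section{Proofs}

\subsection{Preliminaries and Notation}
We will use the standard inequalities
\begin{equation}\label{eq:gauss}
\Phi(y)\bphi(y)\le\varphi(y)\le(|y|+1)\bphi(y)\quad(y\in\reals),\qquad\bphi(y)\le\tfrac12e^{-y^2/2}\quad(y\ge0),
\end{equation}
as well as $\Pr\big(\big|\|\xi\|-\sqrt d\big|\ge y\big)\le2e^{-cy^2}$ for $\xi\sim\gamma$. By \eqref{eq:gauss} we have $\Phi^{-1}(\alpha)\ge-\sqrt{2\ln(1/\alpha)}$. Therefore
\begin{equation}\label{eq:radius}
\bphi\big(\Phi^{-1}(\alpha)+r\big)\le\tfrac12e^{-\lambda}\qquad\text{when}\qquad r=\sqrt{2\lambda}+\sqrt{2\ln(1/\alpha)} .
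\end{equation}
Let $(H_{\mathbf m})_{\mathbf m\in\mathbb N^d}$ be the orthonormal Hermite polynomials, and let $f=\sum\hat f_{\mathbf m}H_{\mathbf m}\in L^2(\gamma)$. Mehler's formula (e.g.~\cite{janson}) says that for $0<a<1$ and $y\in\reals^d$,
\begin{equation}\label{eq:mehler}
\E f\big(ay+\sqrt{1-a^2}\,\xi\big)=\sum_{\mathbf m}a^{|\mathbf m|}\hat f_{\mathbf m}H_{\mathbf m}(y),\qquad\sum_{\mathbf m}a^{|\mathbf m|}H_{\mathbf m}(y)^2=(1-a^2)^{-d/2}e^{\frac{a\|y\|^2}{1+a}} .
\end{equation}

The next lemma is our union bound. It counts dimensions rather than models, using the classical interpolation points of Fekete and Auerbach.

\begin{lemma}\label{lem:union}
Let $\cd$ be a random task with $n$ components, and let $\lambda,u>0$. Let $(q_\theta)_{\theta\in\Theta}$ be Borel functions with values in $[0,1]$ and with $\int q_\theta\,d\gamma\le e^{-\lambda}$. Suppose that the random function
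\[
\Pi(\theta)=\prod_{i=1}^n\Big(1+e^\lambda\int q_\theta\,d\cd_i\Big)
\]
always lies in a fixed linear space of functions on $\Theta$, of dimension at most $Q$. Then, w.p.\ at least $1-e^{-u}$,
\[
\sup_{\theta\in\Theta}\int q_\theta\,d\cd\le\frac{\ln(2Q)+n\ln2+u}{n\lambda} .
\]
The same holds for spherical tasks, with the uniform measure in place of $\gamma$.
\end{lemma}
\begin{proof}
As $\Pi$ is bounded, we may pass to the subspace of bounded functions. Let $e_1,\ldots,e_{Q'}$ be a basis of it. The determinant $\det(e_a(\theta_b))_{a,b}$ is a bounded function of $(\theta_1,\ldots,\theta_{Q'})$, and it is not identically zero. Fix points at which its absolute value is at least half of its supremum. By Cramer's rule, every $e$ in the subspace equals $\sum_be(\theta_b)L_b$ for functions $L_b$ with $|L_b|\le2$. Hence $\sup_\theta\Pi(\theta)\le2\sum_b\Pi(\theta_b)$.

The points $\theta_b$ are not random, so independence gives $\E\,\Pi(\theta_b)\le2^n$. By Markov's inequality, $\sup_\theta\Pi(\theta)\le2Q2^ne^u$ w.p.\ at least $1-e^{-u}$. Finally, $e^{\lambda y}\le1+e^\lambda y$ for $y\in[0,1]$, and so $\Pi(\theta)\ge\exp\big(n\lambda\int q_\theta\,d\cd\big)$.
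\end{proof}

\subsection{Proof of Theorem \ref{thm:iso}}\label{sec:proof_iso}
For a half-space, the chance of success at time $t$ with budget $\rho$ is $\Phi\big(\Phi^{-1}(M)+\rho/\sqrt{1-t}\big)$. We will see that gradient steps make this quantity a submartingale for every oracle. This alone gives no algorithm, because $\Phi^{-1}(M)$ cannot be estimated when $M$ is exponentially small. The remedy is that the argument remains valid for any $g$ in place of $\Phi^{-1}$, provided that $\Phi\circ g$ is convex. We choose a $g$ that treats an inverse polynomial value of $M$ as if it were exponentially small.

Call a quantity {\em moderate} if it is bounded by a polynomial in $d,r,\frac1\epsilon,\frac1{\alpha(1-\alpha)}$ that does not depend on the oracle, on $\kappa$ or on $K$. Put
\[
a=\Phi^{-1}(\alpha),\qquad q=\bphi(a+r),\qquad\mu=\frac{\epsilon\alpha(1-\alpha)}{32}\le\frac1{128} .
\]
Note that $\ln\frac1{\mu q}$ is moderate. Hence we can fix $\tau\in(0,\frac12)$, with $1/\tau$ moderate, such that
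\begin{equation}\label{eq:tau}
\Pr\big(\sqrt\tau\,\|\xi\|>\epsilon/4\big)\le\mu q/2 .
\end{equation}
Let $t_1=1-\tau$ and $y_*=\rho_0/\sqrt\tau+\sqrt{2\ln(1/\mu)}$. We define
\[
g=\Phi^{-1}\circ\psi,\qquad\text{where}\qquad\psi(m)=\frac1L\ln\big(1+e^{L(m-2\mu)}\big),\qquad L=\frac1\mu\ln\frac1{\Phi(-y_*)} .
\]
The number $L$ is moderate, and $L\ge1/\mu$ since $y_*\ge3$.

\begin{lemma}\label{lem:g}
The function $g$ is smooth and increasing on $[0,1]$, and
\begin{enumerate}
\item $|g|$, $g'$ and $|g''|$ are moderate;
\item $g''\ge g\,(g')^2$;
\item $g(\mu)\le-y_*$ and $g(\alpha)\ge a-\epsilon/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-2L\mu}/(2L)\le\psi\le1-2\mu+1/L\le1-\mu$. So $g$ is well defined and $|g|$ is moderate. Since $\frac y{1+y}\le\ln(1+y)$, we have $0<\psi'\le L\psi$. Also $0\le\psi''\le L\psi'$. By \eqref{eq:gauss}, $\varphi(g)\ge\psi(1-\psi)\ge\mu\psi$. Differentiating $\Phi(g)=\psi$ gives
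\[
g'=\frac{\psi'}{\varphi(g)}\le\frac L\mu,\qquad g''-g\,(g')^2=\frac{\psi''}{\varphi(g)}\in\Big[0,\frac{L^2}\mu\Big] .
\]
This proves (1) and (2). Next, $\psi(\mu)\le e^{-L\mu}=\Phi(-y_*)$. Lastly $\psi(\alpha)\ge\alpha-2\mu\ge\alpha/2$, and so by \eqref{eq:gauss}
\[
a-g(\alpha)\le\int_{\alpha-2\mu}^\alpha\frac{dm}{m(1-m)}\le\frac{4\mu}{\alpha(1-\alpha)}=\frac\epsilon8 .\qedhere
\]
\end{proof}

We always take $\kappa\le\tau/\max g'$. Then $\kappa\|v_t\|\le\rho_t$, so the budget stays non-negative and $\|\delta_t\|\le\rho_0$. We extend $v_t$ to $[0,t_1)$ by keeping it constant during each step. Accordingly, $\delta_t=\int_0^tv_s\,ds$, $\rho_t=\rho_0-\int_0^t\|v_s\|\,ds$ and $Z_t=X_t+\delta_t$.

Since $x\sim\gamma$, the process $X_t$ is a standard Brownian motion. Up to time $t$, step 2 uses $x$ only through $(X_s)_{s\le t}$. Hence all our processes are adapted to the filtration of $X$, once we add to its initial $\sigma$-field the samples $\xi$ and the coins of the oracle, which are independent of $X$. Define
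\[
N=g\circ M,\qquad\omega_t=\frac1{\sqrt{1-t}},\qquad R_t=\omega_t\rho_t,\qquad Y_t=N(t,Z_t)+R_t .
\]
The velocity $v_t$ is an approximation of $R_t\nabla N(t,Z_t)$. For $\zeta>0$, let $S$ be the infimum of the times $t<t_1$ at which $\|v_t-R_t\nabla N(t,Z_t)\|>\zeta$, with $S=\infty$ if there are none.

\begin{lemma}\label{lem:mart}
There is $\zeta>0$, with $1/\zeta$ moderate, such that $\Pr\big(S=\infty\text{ and }M(t_1,Z_{t_1})<\mu\big)\le e^{-5\mu}q$.
\end{lemma}
\begin{proof}
We have $\partial_tM+\frac12\Delta M=0$. Hence, by lemma \ref{lem:g},
\[
\partial_tN+\tfrac12\Delta N=\tfrac12g''(M)\|\nabla M\|^2\ge\tfrac12N\|\nabla N\|^2 .
\]
Also $dR_t=\big(\frac12\omega_t^2R_t-\omega_t\|v_t\|\big)dt$, and the martingale part of $dY_t$ is $\inner{\nabla N,dX_t}$. As $\varphi'(y)=-y\varphi(y)$, It\^o's formula shows that the drift of $\Phi(Y_t)$ is at least $\varphi(Y_t)J(v_t)$, where
\begin{align*}
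J(v)&=\tfrac12N\|\nabla N\|^2+\inner{\nabla N,v}+\tfrac12\omega^2R-\omega\|v\|-\tfrac12(N+R)\|\nabla N\|^2\\
&=\inner{\nabla N,v}-\omega\|v\|+\tfrac R2\big(\omega^2-\|\nabla N\|^2\big) .
\end{align*}
At the ideal velocity this is a square:
\[
J(R\nabla N)=\tfrac R2\big(\|\nabla N\|-\omega\big)^2\ge0 .
\]
Thus for $t<S$ we have $J(v_t)\ge-(\|\nabla N\|+\omega_t)\zeta$. By \eqref{eq:gauss}, the drift of $\bphi(Y_t)$ is then at most
\[
\bphi(Y_t)\,(|Y_t|+1)\,(\|\nabla N\|+\omega_t)\,\zeta .
\]
For $t\le t_1$ we have $\|\nabla M\|\le\omega_t\le\tau^{-1/2}$, so $|Y_t|$ and $\|\nabla N\|$ are moderate. We choose $\zeta$ such that the last expression is at most $\mu\bphi(Y_t)$. Then $e^{-\mu t}\bphi(Y_t)$, stopped at $\min(S,t_1)$, is a bounded non-negative supermartingale.

We compare its initial and final values. Since $M(0,0)\ge\alpha$, we have $Y_0\ge a+r+\epsilon/4$. By \eqref{eq:gauss}, $(\ln\bphi)'\le-\Phi\le-\alpha$ on $[a,\infty)$, and so $\bphi(Y_0)\le e^{-\epsilon\alpha/4}q\le e^{-8\mu}q$. On the event in the lemma,
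\[
Y_{t_1}\le g(\mu)+\rho_0/\sqrt\tau\le-\sqrt{2\ln(1/\mu)},
\]
and so $\bphi(Y_{t_1})\ge1-\mu\ge e^{-2\mu}$. The probability of the event is therefore at most $e^{3\mu}\bphi(Y_0)\le e^{-5\mu}q$.
\end{proof}

\begin{lemma}\label{lem:disc}
There is $\kappa$, with $1/\kappa$ moderate, such that $\Pr(S<\infty)\le\mu q$ for all $K$ above a moderate threshold.
\end{lemma}
\begin{proof}
For $t\le t_1$, the directional derivatives of $M(t,\cdot)$ of order $j\le3$ are bounded by $C\tau^{-j/2}$, and $\partial_tM=-\frac12\Delta M$. Together with lemma \ref{lem:g}, this shows that $(t,z,\rho)\mapsto\omega_t\rho\nabla N(t,z)$ has a moderate Lipschitz constant on $[0,t_1]\times\reals^d\times[0,\rho_0]$. Likewise, $\|v_t\|$ is moderate, and $v_t$ has a moderate Lipschitz constant as a function of $(\hat M,\hat G)$.

Hence there is a moderate $A$ such that $S=\infty$ whenever $\kappa\le1/A$, all the estimates are accurate to within $1/A$, and $X$ oscillates by at most $1/A$ during each step. Each coordinate of an estimate is an average of $K$ conditionally independent sub-Gaussian variables of scale $O(\tau^{-1/2})$, and the projection of $\hat G$ can only reduce its error. By Hoeffding's inequality and the reflection principle,
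\[
\Pr(S<\infty)\le\frac{Cd}\kappa\left(\exp\Big(-\frac c{A^2d\kappa}\Big)+\exp\Big(-\frac{cK\tau}{A^2d}\Big)\right).
\]
Since $\ln\frac1{\mu q}$ is moderate, we can choose first $\kappa$ and then $K$ as required.
\end{proof}

\begin{proof}(of theorem \ref{thm:iso})
Take $\kappa$ and a moderate $K$ as in lemma \ref{lem:disc}, with $e^{-K\mu/2}\le\mu q/2$. The running time is then moderate. By lemmas \ref{lem:mart} and \ref{lem:disc}, $M(t_1,Z_{t_1})\ge\mu$ except w.p.\ $(e^{-5\mu}+\mu)q$. In this case, by \eqref{eq:tau}, each sample in step 3 is accepted and has $\sqrt\tau\|\xi\|\le\epsilon/4$ w.p.\ at least $\mu/2$. So such a sample appears except w.p.\ $\mu q/2$. Again by \eqref{eq:tau}, $\|x-X_{t_1}\|\le\epsilon/4$ except w.p.\ $\mu q/2$. When all this happens, an accepted point lies within distance $\rho_0+\epsilon/2=r+\epsilon$ of $x$. The failure probability is thus at most $(e^{-5\mu}+2\mu)q\le q$.
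\end{proof}

\subsection{Proof of Theorem \ref{thm:bits}}
Let $r=\sqrt{2\lambda}+\sqrt{2\ln(1/\alpha)}$. For a classifier $h$, let $q_h(x)$ be the probability that the attack fails on $x$ if $x$ is $\alpha$-exposed, and let $q_h(x)=0$ otherwise. All the examples with a given predicted label are attacked with the same oracle, and if they are exposed then this oracle has measure at least $\alpha$. Applying theorem \ref{thm:iso} and \eqref{eq:radius} once for each label, we get
\begin{equation}\label{eq:qh}
\int q_h\,d\gamma\le e^{-\lambda} .
\end{equation}

\begin{proof}(of theorem \ref{thm:bits})
Here $\lambda=\frac{2(B+n)}{\beta n}$. We apply lemma \ref{lem:union} with $\Theta=\ch$, with the space of all functions on $\ch$, and with $u=(B+n)/2$. It bounds $\sup_h\int q_h\,d\cd$ by
\[
\frac{(B+n+1)\ln2+(B+n)/2}{n\lambda}\le\frac{2(B+n)}{n\lambda}=\beta .\qedhere
\]
\end{proof}

\begin{proof}(of corollary \ref{cor:kl})
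Here $\lambda=(I+1)/\beta$. The Donsker--Varadhan inequality and \eqref{eq:qh} give $\lambda\int q_h\,d\cd\le I+\ln\int e^{\lambda q_h}d\gamma\le I+\ln2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ridge}}
The proof has two ideas. First, if the attack sees a function only through coins whose biases are its values, then the failure probability is a polynomial in these values, and lemma \ref{lem:union} applies with no bound on the parameters. Second, we attack one scale at a time. At noise level $2^{-j}$ a ridge network has about $4^jkd$ relevant parameters, but the perturbation made at this level is multiplied by $2^{-j}$, and so all the scales cost the same.

Extend $f$ to $\reals^d\setminus\{0\}$ by $f(z)=f(z/\|z\|)$, and put
\[
T=\lceil\log_4d\rceil,\qquad s_j=\sqrt3\cdot2^{-j},\qquad F_j(z)=\E f(z+2^{-j}\xi),\qquad\eta'=\frac\eta{6T},\qquad\alpha=\frac{\eta'}4 .
\]
Then $F_0(0)\ge0$, $F_{j-1}(z)=\E F_j(z+s_j\xi)$ and $\sum_{j=1}^Ts_j^2+4^{-T}=1$. For a large constant $C_1$, which will be chosen last, let
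\[
\lambda_j=\frac{C_1T}\beta\Big(\Lambda+\frac{4^jkd\Lambda^2}n\Big),\qquad r_j=\sqrt{2\lambda_j}+\sqrt{2\ln(1/\alpha)},\qquad D=\sum_{j=1}^Ts_j(r_j+1) .
\]
As $T\le C\Lambda$, we have $D=O\big(\Lambda^{5/2}\beta^{-1/2}\sqrt{1+kd/n}\big)$. It is therefore enough to achieve $\|x'-x\|\le CD/\sqrt d$.

We will repeatedly use the following fact. If a random variable is at most $1$ and has mean at least $b+e$, where $b\ge-1$ and $e>0$, then it is at least $b$ w.p.\ at least $e/2$. In particular $f\ge-\eta$ on an $\eta/2$ fraction of the sphere. So if $D>\sqrt d$ we can simply sample uniform points until we find a suitable $x'$. From now on we assume that $D\le\sqrt d$. This implies that $r_j\le2d$, $\lambda_j\le2d^2$ and $d\ge C_1\Lambda$.

\paragraph{The attack} Let $X=\|\xi\|x$ for a fresh $\xi\sim\gamma$. Draw standard Gaussian vectors $\xi_1,\ldots,\xi_{T+1}$ conditioned on $\sum_{j=1}^Ts_j\xi_j+2^{-T}\xi_{T+1}=X$. When $x$ is uniform, these are independent standard Gaussians. A {\em $j$-vote at $z$} is a random sign with mean $F_j(z)$. It is obtained by drawing a fresh $\xi$ and tossing a $\pm1$ coin with mean $f(z+2^{-j}\xi)$.

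Set $z_0=0$. In stage $j=1,\ldots,T$ we run annealed gradient ascent on the point $\xi_j$, with parameters $r_j$, $\alpha$ and $\epsilon=1$. Its oracle, when called at $y$, takes $K'$ independent $j$-votes at $z_{j-1}+s_jy$, and accepts if their average is at least $-(3j-1)\eta'$. If the stage fails we stop. If it returns $y_j$ we set $z_j=z_{j-1}+s_jy_j$. After stage $T$ we draw $\lceil C\Lambda/\eta\rceil$ points of the form $z_T+2^{-T}\xi$, pick one with $f\ge-\eta$, and return its normalization.

Call an acceptance in stage $j$ {\em false} if $F_j<-3j\eta'$ at the point where the votes were taken. Since $r_j\le2d$, the number of oracle calls is bounded by a polynomial in $d/\eta$ that does not depend on $C_1$. By Hoeffding's inequality we can fix $K'$, polynomial in $d/\eta$, such that the following two statements hold for every $x$, even if the means of the votes are changed by up to $\eta'/2$.
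\begin{enumerate}
\item[(a)] A false acceptance occurs during the attack w.p.\ at most $\frac12e^{-2d^2}$.
\item[(b)] In stage $j$, a call whose votes are taken at a point with $F_j\ge-(3j-2)\eta'$ is accepted w.p.\ at least $\frac12$.
\end{enumerate}
The total number of votes is at most some $V$ that is polynomial in $d/\eta$ and does not depend on $C_1$.

Each vote is taken at a point that is the sum of two vectors. One is the accumulated perturbation, whose norm is at most $D\le\sqrt d$. The other does not depend on the votes, and when $x$ is uniform it is a centered Gaussian with covariance at most the identity. By rotation invariance, the law of its norm is the same for every fixed $x$. Hence there is $R=C\sqrt{d\Lambda}$ such that for every $x$ and $f$,
\begin{enumerate}
\item[(c)] w.p.\ at least $1-\beta/10$, all the votes are taken in the ball of radius $R$ around the origin.
\end{enumerate}
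Let $E_j$ be the event that stage $j$ is reached and fails, and that all the votes until then are taken in this ball.

\begin{lemma}\label{lem:stage}
Suppose that for $i\le j$ the $i$-votes have means $G_i:\reals^d\to[-1,1]$ instead of $F_i$, where $|G_i-F_i|\le\eta'/2$. If $x$ is uniform then $\Pr(E_j)\le e^{-\lambda_j}$.
\end{lemma}
\begin{proof}
Condition on the first $j-1$ stages, which are independent of $\xi_j$. If they succeeded with no false acceptance then $\E F_j(z_{j-1}+s_j\xi)=F_{j-1}(z_{j-1})\ge-(3j-3)\eta'$. So $F_j(z_{j-1}+s_j\xi)\ge-(3j-2)\eta'$ w.p.\ at least $\eta'/2$, and by (b) the oracle of stage $j$ has measure at least $\alpha$. By theorem \ref{thm:iso} and \eqref{eq:radius}, the stage then fails w.p.\ at most $\frac12e^{-\lambda_j}$. Adding the bound (a) completes the proof.
\end{proof}

Let $\nu=\min\big(\frac{\eta'}2,\frac\beta{4TV}\big)$, and note that $\ln(1/\nu)\le C\Lambda$.

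\begin{lemma}\label{lem:poly}
Fix $1\le j\le T$. There are $P\le C4^jd\Lambda$, $m=k(d+P+1)$ and polynomials $G_i(\theta,z)$, $1\le i\le j$, of degree at most $P+1$ in $\theta\in\reals^m$, with the following property. For every ridge network $f$ of width $k$ with $|f|\le1$ there is $\theta_f\in\reals^m$ such that
\[
|G_i(\theta_f,z)|\le1\qquad\text{and}\qquad|G_i(\theta_f,z)-F_i(z)|\le\nu\qquad\text{for all }i\le j\text{ and }\|z\|\le R .
\]
\end{lemma}
\begin{proof}
Let $a=\sqrt{1-4^{-i}}\ge\sqrt3/2$ and $y=z/a$, and let $\tilde F_i(z)=\sum_{|\mathbf m|\le P}a^{|\mathbf m|}\hat f_{\mathbf m}H_{\mathbf m}(y)$. By \eqref{eq:mehler}, the Cauchy--Schwarz inequality and $\|f\|_{L^2(\gamma)}\le1$, for $\|z\|\le R$ we have
\[
|F_i(z)-\tilde F_i(z)|\le\Big(a^P\sum_{\mathbf m}a^{|\mathbf m|}H_{\mathbf m}(y)^2\Big)^{1/2}\le e^{-4^{-i}P/4}\cdot2^{id/2}\cdot e^{R^2/3} .
\]
For a suitable $P\le C4^jd\Lambda$ this is at most $\nu/2$ for all $i\le j$. Then $\tilde F_i/(1+\nu/2)$ satisfies both inequalities of the lemma.

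It remains to parametrize it. Since $f$ is constant on rays, each $\hat f_{\mathbf m}$ with $|\mathbf m|\le P$ is a fixed linear combination of the moments $\E[x^{\mathbf n}f(x)]$, where $|\mathbf n|\le P$ and $x$ is uniform in $\sphere^{d-1}$. For a unit vector $w$, the conditional expectation of $x^{\mathbf n}$ given $\inner{w,x}$ is a polynomial of degree at most $P$ in $\inner{w,x}$. So these moments do not change if each $\sigma_l$ is replaced by its orthogonal projection on the polynomials of degree at most $P$, w.r.t.\ the law of $\inner{w_l,x}$. Let $\theta_f$ list the vectors $w_l$ and the coefficients of these projections. The moments are fixed polynomials of degree at most $P+1$ in $\theta_f$, and hence so is $\tilde F_i(z)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Fix $1\le j\le T$. W.p.\ at least $1-e^{-n}/T$ over $\cd$, every $f$ as in the theorem has $\Pr_{x\sim\cd}(E_j)\le\frac\beta{2T}$.
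\end{lemma}
\begin{proof}
Let $\Theta$ be the set of all $\theta_f$, for $f$ as in the theorem. For $\theta=\theta_f$, let $q_\theta(x)$ be the probability of $E_j$ on input $x$, when the $i$-votes have means $G_i(\theta,\cdot)$ in the ball of radius $R$ and $F_i$ outside of it. By the definition of $E_j$, the means outside the ball do not affect $q_\theta$. By lemma \ref{lem:stage}, the mean of $q_\theta$ over the sphere is at most $e^{-\lambda_j}$.

Fix $x$ and all the Gaussian vectors and bridges that are drawn outside the votes. The run is then determined by the outcomes of the votes. So the probability of $E_j$ is a sum, over sequences of outcomes, of products of at most $V$ factors of the form $\frac12(1\pm G_i(\theta,z))$ with $\|z\|\le R$. This is a polynomial in $\theta$ of degree at most $V(P+1)$, whose coefficients are bounded uniformly in what we fixed. Integrating, we see that the function $\Pi$ of lemma \ref{lem:union} is a polynomial in $\theta$ of degree at most $nV(P+1)$. Such polynomials form a space of dimension $Q$, where
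\[
\ln Q\le m\ln\big(nV(P+1)+1\big)\le C4^jkd\Lambda^2
\]
and $C$ does not depend on $C_1$. We apply lemma \ref{lem:union} with $u=n+\ln T$. If $C_1$ is large enough, it gives $\sup_\theta\int q_\theta\,d\cd\le\frac\beta{4T}$ with the required probability. Finally, by coupling the votes, the probability of $E_j$ in the actual attack on $f$ differs from $q_{\theta_f}(x)$ by at most $V\nu\le\frac\beta{4T}$.
\end{proof}

\begin{proof}(of theorem \ref{thm:ridge})
W.p.\ at least $1-e^{-n}$ the conclusion of lemma \ref{lem:uniform} holds for all $j$. Fix such a $\cd$, and fix $f$. By that lemma, (a) and (c), w.p.\ at least $1-0.7\beta$ all the stages succeed with no false acceptance. In this case
\[
F_T(z_T)\ge-\frac\eta2\qquad\text{and}\qquad\|z_T-X\|\le D+2^{-T}\|\xi_{T+1}\| .
\]
Each of the final samples then has $f\ge-\eta$ w.p.\ at least $\eta/4$. Recall that $2^{-T}\le d^{-1/2}$ and $d\ge C_1\Lambda$. Hence, except for an additional probability of $0.3\beta$, a suitable sample $z$ is found, $\xi_{T+1}$ and the Gaussians of the final samples have norm at most $C\sqrt d$, and $\|X\|\ge\sqrt d/2$. (As before, the law of $\|\xi_{T+1}\|$ does not depend on $x$.) The returned point $x'=z/\|z\|$ then has $f(x')\ge-\eta$, and since $D\ge1$,
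\[
\|x'-x\|\le\frac{2\|z-X\|}{\|X\|}\le\frac{CD}{\sqrt d} .\qedhere
\]
\end{proof}

\begin{proof}(of corollary \ref{cor:bln})
Apply theorem \ref{thm:ridge} to the empirical distribution, with $\beta=\frac14$ and $\eta=\frac1{16\sqrt d}$. We may assume that the Lipschitz constant of $f$ is at most $\sqrt d$, so that $|f|\le\frac32+2\sqrt d\le4\sqrt d$. By negating $f$ and the labels if needed, we may also assume that $f$ has non-negative mean. At least a third of the points have $f(x_i)\le-\frac12$, and so the attack on $f/(4\sqrt d)$ succeeds on one of them with positive probability. This gives $x'$ with $f(x')-f(x_i)\ge\frac14$ and $\|x'-x_i\|\le C\ln^{5/2}(2dn)\sqrt{k/n+1/d}$.
\end{proof}

\section{Open Questions}
We do not know whether theorem \ref{thm:bits} extends to deep ReLU networks with weights of unbounded precision, with the number of weights in place of $B$. In theorem \ref{thm:ridge} it remains to remove the logarithms, and to obtain a change of sign when the mean of $f$ is close to zero. It would also be interesting to know which trained networks can be attacked with no smoothing at all.

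\section*{Broader Impact}
This work is theoretical. It shows that for the tasks and model sizes considered here, hiding gradients or confidence scores is not a defence, which may be useful when defences are evaluated.

\end{document}
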